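\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}
\title{An Order-Tight Worst-Case Gap for the Variational Information Bottleneck with Gaussian Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck (IB) Lagrangian $I(X;Z)-\beta I(Y;Z)$ is commonly replaced by a variational surrogate with a Gaussian encoder. We determine the worst-case order of the resulting loss for finite sources and fixed $\beta>1$. We compare optimal values, leaving the latent dimension, the decoder and the maps that give the encoder's parameters unrestricted. If an optimal IB encoder has rate $R$, the standard variational IB is within $\log(1+R)+\frac12\log\log(e\beta)+O(1)$ nats of the IB optimum, already with a scalar latent variable. Our main result is a converse. There are sources with at most $N$ symbols on which every Gaussian encoder, of any dimension and with any covariances, loses $\Omega(\log\log N)$ nats, even if both mutual informations are evaluated exactly. The worst-case gap is therefore $\Theta(\log\log N)$, and no better prior, decoder or variational bound can remove it. If the encoder covariance is frozen at that of the standard normal prior, the worst-case gap rises to $(a_\beta+o(1))\sqrt{2\log N}$, with an explicit constant $a_\beta$.
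\end{abstract}

\section{Introduction}

Given a joint distribution of an observation $X$ and a target $Y$, the information bottleneck (IB) method \cite{tishby} looks for an encoder $p(z|x)$ that minimizes
\begin{equation}\label{eq:ib}
\cL_{IB}:=I(X;Z)-\beta I(Y;Z)
\end{equation}
under the Markov chain $Y-X-Z$. The problem is non-convex. The iteration of \cite{tishby} and the splitting methods of \cite{huang,huang2} aim at stationary points, and computing the global optimum is NP-hard \cite{bruno}.

Large applications therefore optimize a surrogate. The variational IB (VIB) \cite{alemi} and the nonlinear IB (NIB) \cite{nib} both restrict $p(z|x)$ to be Gaussian and bound \eqref{eq:ib} from above. Huang and El Gamal \cite{huang} motivated their direct solver partly by observing that the distance between such surrogates and \eqref{eq:ib} is not understood. That distance is the subject of this paper.

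Some special cases are known. Gaussian encoders are optimal for jointly Gaussian sources \cite{chechik}. The NIB rate bound becomes exact for well-separated clusters \cite{kt}. Different variational bounds are compared with each other in \cite{geiger}. We are not aware of earlier matching bounds on the gap for general finite sources.

We show that, for fixed $\beta>1$ and sources with at most $N$ symbols, the worst-case gap between the optimal value of either surrogate and that of \eqref{eq:ib} is $\Theta(\log\log N)$. Throughout, the means, variances and decoders may be arbitrary functions. The upper bound combines the strong functional representation lemma of Li and El Gamal \cite{sfrl} with a packing of Gaussians on the line.

The main contribution is the lower bound, which holds for all Gaussian encoders with no variational bound involved. Logarithmic losses are known for the simulation of a prescribed channel \cite{sfrl,sriramu}, but they do not settle the question. A surrogate need not reproduce any particular channel, and its Gaussian noise is private randomness for which $I(X;Z)$ does not charge. We construct a source on which every nearly optimal encoder must make a random discrete choice, and prove that Gaussian noise cannot make that choice. Finally, we show that freezing the VIB covariance at the identity raises the worst-case gap to order $\sqrt{\log N}$, and we find the exact leading constant in that case.

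\section{Problem Formulation}

Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $u_+:=\max\{u,0\}$. The alphabets of $X$ and $Y$ have finite sizes $N_x$ and $N_y$, and $\beta>1$. Let $\cL^*$ be the minimum of \eqref{eq:ib} over all encoders. By the usual Carath\'eodory argument it is attained by some $Z^*$ with a finite alphabet. We write
\[
R:=I(X;Z^*)\le\log N_x .
\]

\begin{definition}
An encoder is \emph{Gaussian} if, given $X=x$, the representation $Z\in\mathbb{R}^d$ has law $P_x=\cN(m(x),\Sigma(x))$. The dimension, the means and the positive semi-definite covariances are arbitrary.
\end{definition}

Both surrogates replace $I(Y;Z)$ by $H(Y)+\E\log \hat p(Y|Z)$ for a decoder $\hat p$. The best decoder gives back $I(Y;Z)$, and we assume it is used. They differ in their bounds on $I(X;Z)$:
\begin{align*}
I_{VIB}&:=\sum_x p(x)\,D\big(P_x\,\|\,\cN(0,I_d)\big),\\
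I_{NIB}&:=-\sum_xp(x)\log\sum_{x'}p(x')e^{-D(P_x\|P_{x'})}.
\end{align*}
Both are at least $I(X;Z)$ \cite{alemi,kt}. We define four gaps, each with an infimum over Gaussian encoders of all dimensions:
\begin{align*}
\Gamma_{G}&:=\inf\,\{I(X;Z)-\beta I(Y;Z)\}-\cL^*,\\
\Gamma_{NIB}&:=\inf_{\Sigma(x)\equiv\sigma^2I_d}\{I_{NIB}-\beta I(Y;Z)\}-\cL^*,\\
\Gamma_{VIB}&:=\inf_{\Sigma(x)\text{ diagonal}}\{I_{VIB}-\beta I(Y;Z)\}-\cL^*,\\
\Gamma_{unit}&:=\inf_{\Sigma(x)\equiv I_d}\{I_{VIB}-\beta I(Y;Z)\}-\cL^*.
\end{align*}
Then
\begin{equation}\label{eq:order}
0\le\Gamma_G\le\Gamma_{VIB}\le\Gamma_{unit},\qquad \Gamma_G\le\Gamma_{NIB}.
\end{equation}
Any other upper bound on \eqref{eq:ib} that uses Gaussian encoders, such as one with a learned prior, also has gap at least $\Gamma_G$.

\section{Proposed Approach}

We turn $Z^*$ into a Gaussian encoder in two steps. We first replace it by a function $T$ of $X$, and then send $T$ through a Gaussian channel.

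\subsection{Removing the Randomness of the Encoder}

The strong functional representation lemma \cite{sfrl}, applied to $(X,Z^*)$, gives a random variable $U$ independent of $X$ and a function $f$ such that $Z^*=f(X,U)$ and
\[
H(Z^*|U)\le R':=R+\log(1+R)+4 .
\]
It is stated there in bits, which implies this form in nats.

\begin{lemma}\label{lem:det}
For every concave non-decreasing $\psi$ there is a function $T$ of $X$ with
\[
\psi(H(T))-\beta I(Y;T)\le\cL^*+\psi(R')-R .
\]
\end{lemma}
\begin{IEEEproof}
Take $U$ independent of $(X,Y)$ and put $T_u:=f(X,u)$. The average of $I(Y;T_u)$ is $I(Y;Z^*,U)\ge I(Y;Z^*)$. By Jensen's inequality, the average of $\psi(H(T_u))$ is at most $\psi(R')$. Some $u$ does at least as well as the average.
\end{IEEEproof}

\subsection{Gaussian Embeddings}

When variances may depend on the input, we give each value $t$ an interval of length $p(t)$, as in Shannon--Fano--Elias coding, and place a narrow Gaussian at its center.

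\begin{lemma}\label{lem:scalar}
For every function $T$ of $X$ and every $K\ge2$, some Gaussian encoder with $d=1$ satisfies
\[
I_{VIB}\le H(T)+\log K,\qquad H(T|Z)=O(e^{-K^2/20}).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:scalar}.
\end{IEEEproof}

With identity covariance we use orthogonal signals. The square-root term below is the dispersion effect familiar from minimum-energy coding \cite{ppv}. For a standard normal $G$ with density $\varphi$, define
\begin{equation}\label{eq:abeta}
a_\beta:=\min_\tau\{\tau+\beta\,\E(G-\tau)_+\}=\beta\varphi(\tau_\beta),
\end{equation}
where $\Pr(G>\tau_\beta)=1/\beta$.

\begin{lemma}\label{lem:unit}
For every function $T$ of $X$, some Gaussian encoder with identity covariance satisfies
\[
I_{VIB}+\beta H(T|Z)\le H(T)+a_\beta\sqrt{2H(T)}+O_\beta(1).
\]
\end{lemma}
\begin{IEEEproof}
Let $\iota_t:=-\log p(t)$ and $s_t:=(\iota_t+\tau_\beta\sqrt{2\iota_t})_+$. Use one coordinate per value of $T$. Give $t$ the mean $\sqrt{2s_t}$ in its own coordinate and zero elsewhere, so that $I_{VIB}=\E s_T$.

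The log-likelihood ratio of $t$ against the prior is $\Lambda_t=\sqrt{2s_t}Z_t-s_t$. Given $T=t$, we have $\Lambda_t\sim\cN(s_t,2s_t)$. The other $\Lambda_{t'}$ are independent of it and satisfy $\E e^{\Lambda_{t'}}=1$. Bayes' rule and Jensen's inequality give
\[
H(T|Z)\le\E\log(1+e^{\iota_T-\Lambda_T})\le\log2+\E(\iota_T-\Lambda_T)_+ .
\]
Now $s_t=\iota_t+\tau_\beta\sqrt{2\iota_t}+O_\beta(1)$ and $\sqrt{2s_t}=\sqrt{2\iota_t}+O_\beta(1)$. By \eqref{eq:abeta}, the value $t$ contributes at most $\iota_t+a_\beta\sqrt{2\iota_t}+O_\beta(1)$. Average over $t$ and use concavity of the square root.
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
For every finite source and every $\beta>1$,
\begin{align*}
\Gamma_{NIB}&\le\log(1+R)+4,\\
\Gamma_{VIB}&\le\log(1+R)+\tfrac12\log\log(e\beta)+O(1),\\
\Gamma_{unit}&\le a_\beta\sqrt{2R}+\log(1+R)+O_\beta(1).
\end{align*}
The first two bounds hold already with $d=1$.
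\end{theorem}
\begin{IEEEproof}
We always have $I(Y;Z)\ge I(Y;T)-H(T|Z)$. For the first two bounds, apply Lemma \ref{lem:det} with $\psi(u)=u$. Giving the values of $T$ distinct real means and letting $\sigma\to0$ yields $I_{NIB}\to H(T)$ and $H(T|Z)\to0$, which proves the first. The second follows from Lemma \ref{lem:scalar} with $K^2=20\log(e\beta)$. For the third, use $\psi(u)=u+a_\beta\sqrt{2u}$, Lemma \ref{lem:unit}, and $\sqrt{R'}=\sqrt R+O(1)$.
\end{IEEEproof}

\section{Tightness Analysis}

The encoders above make no use of their noise. We now show that, in the worst case, no use of Gaussian noise improves the order of the gap.

\subsection{Preliminaries}

We need two elementary inequalities. Data processing gives, for any event $A$,
\begin{equation}\label{eq:event}
P(A)\log\frac1{Q(A)}\le D(P\|Q)+\log2 .
\end{equation}
Also, since $u\log(1/u)\le\min\{\sqrt u,1-u\}$, any distribution $\pi$ and any symbol $t_0$ satisfy
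\begin{equation}\label{eq:sqrt}
H(\pi)\le2\sum_{t\ne t_0}\sqrt{\pi(t)} .
\end{equation}
In particular, the binary entropy satisfies $h_2(\delta)\le2\sqrt\delta$.

The next lemma is the only property of Gaussians that Theorem \ref{thm:lower} uses. Densities are taken with respect to any common dominating measure.

\begin{lemma}\label{lem:gauss}
If Gaussians $P,P'$ satisfy $\int\min\{dP,dP'\}\ge\omega>0$, then $D(P\|P')=O(\omega^{-5})$, uniformly in the dimension.
\end{lemma}
\begin{IEEEproof}
For $\cN(m,e^{2a})$ and $\cN(m',e^{2a'})$ on the line, the Bhattacharyya distance $-\log\int\sqrt{dP\,dP'}$ equals
\begin{equation}\label{eq:bhat}
\frac{(m-m')^2}{4(e^{2a}+e^{2a'})}+\frac12\log\cosh(a-a'),
\end{equation}
and it adds over independent coordinates.

Since $P$ and $P'$ are not mutually singular, they have the same affine support. After an affine change of coordinates on it, $P'$ is standard normal and $P=\bigotimes_j\cN(m_j,e^{2a_j})$. The distances $b_j$ of the coordinates sum to at most $\log(1/\omega)$. Hence $\cosh a_j\le\omega^{-2}$ and $e^{2a_j}\le4\omega^{-4}$. The divergence in coordinate $j$ is
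\[
\tfrac12(m_j^2+e^{2a_j}-1-2a_j)=O\big((1+e^{2a_j})b_j\big),
\]
as one sees from \eqref{eq:bhat} by checking $a_j\to0$ and $a_j\to\pm\infty$. Summing gives $O(\omega^{-4}\log(1/\omega))$.
\end{IEEEproof}

We next construct the source. Until Theorem \ref{thm:lower}, we assume $1<\beta<2$. Implied constants depend only on $\beta$, and $n$ is an integer that is sufficiently large in terms of $\beta$. Set
\[
q:=2^{n^{20}},\qquad \ell:=\log q,\qquad h:=\lceil\ell^3\rceil .
\]
We use a simple graph with vertex set $V$ and weights $w:V\to\{1,2\}$ such that:
\begin{itemize}
\item the graph is $q$-regular and has girth greater than $2h$;
\item every vertex has $q/2$ neighbors of each weight;
\item $\log|V|=O(\ell^4)$.
\end{itemize}
Erd\H{o}s and Sachs \cite{es} proved that a $q$-regular graph of girth greater than $2h$ exists on $q^{O(h)}$ vertices. Pass to its bipartite double cover and split the edges into $q$ perfect matchings. Take two copies of the vertex set, with weights $1$ and $2$. Let half of the matchings act within the copies and the other half across them. Neither covering decreases the girth, so the three properties hold.

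Let $X=(X_1,\dots,X_n)$ consist of independent random edges, with
\[
p(\{u,v\})\propto w(u)+w(v).
\]
Let $Y_i$ be an endpoint of $X_i$, chosen by an independent fair coin, and put $Y=(Y_1,\dots,Y_n)$. The edge-to-endpoint channel is also used, on different graphs, in the hardness proof of \cite{bruno}.

Consider the reference encoder that reports one endpoint of each $X_i$, with probability proportional to its weight. Given the report $v$, the edge is uniform on the $q$ edges at $v$. Per letter, this encoder has $H(X|Z)=\ell$ and $H(Y|Z)=\log2+\ell/2$. Define
\[
\gamma:=\beta\log2-(1-\beta/2)\ell .
\]
Comparing an arbitrary encoder with the reference gives
\begin{equation}\label{eq:excess}
\beta H(Y|Z)-H(X|Z)-n\gamma\le\cL_{IB}-\cL^* .
\end{equation}

\subsection{Proof of Tightness}

The proof has three steps. A nearly optimal encoder essentially reports one endpoint of each edge (Lemma \ref{lem:stable}). Its report must be random given $X$ (Lemma \ref{lem:random}). The report of a Gaussian encoder is almost determined by $X$ (Lemma \ref{lem:rigid}). We begin with a single letter.

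\begin{lemma}\label{lem:letter}
Let $E$ be a random edge with any law, and let $Y_0$ be a uniformly chosen endpoint of it. There is a choice of endpoint $C=C(E)$ such that
\[
\beta H(Y_0)-H(E)-\gamma\ge\kappa\,(H(C)+\Delta)-O(\ell^{-1/2}),
\]
where $\Delta:=\ell-H(E|C)\ge0$ and $\kappa:=\frac12\min\{\beta-1,1-\frac\beta2\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:letter}.
\end{IEEEproof}

Call $C=(C_1,\dots,C_n)$ an \emph{endpoint rule} if it is a measurable function of $(X,Z)$ and $C_i\in X_i$ for every $i$.

\begin{lemma}\label{lem:stable}
For any encoder, put $g:=1+\cL_{IB}-\cL^*$. There is an endpoint rule with
\[
H(C|Z)=O(g),\qquad n\ell-H(X|C,Z)=O(g).
\]
\end{lemma}
\begin{IEEEproof}
Let $F_i:=(Z,X^{i-1})$ and $F_i':=(Z,Y^{i-1})$. Given either one, $Y_i$ is still a uniform endpoint of $X_i$. The Markov chain $(X_i,Y_i)-F_i-F_i'$ gives
\begin{align*}
H(Y|Z)&=\textstyle\sum_iH(Y_i|F_i')\ge\sum_iH(Y_i|F_i),\\
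H(X|Z)&=\textstyle\sum_iH(X_i|F_i)\le\sum_iH(X_i|F_i').
\end{align*}
By \eqref{eq:excess}, the sum of $\beta H(Y_i|\cdot)-H(X_i|\cdot)-\gamma$ is at most $g$ under either conditioning.

Apply Lemma \ref{lem:letter} to the conditional laws of $X_i$, taking the first valid choice of endpoints in a fixed order so that the choice is measurable. We obtain endpoints $C_i$ and $C_i'$, which are functions of $(X_i,F_i)$ and $(X_i,F_i')$ respectively. Since $n\le\sqrt\ell$,
\begin{equation}\label{eq:two}
\sum_i\Delta_i=O(g),\qquad\sum_iH(C_i'|F_i')=O(g),
\end{equation}
where $\Delta_i:=\ell-H(X_i|C_i,F_i)$. The vector $C$ is an endpoint rule.

Let $\delta_i:=\Pr(C_i\ne C_i')$. When these two endpoints differ, they determine $X_i$. Therefore
\begin{align*}
\ell-\Delta_i&=H(X_i|C_i,F_i,F_i')\\
&\le H(C_i'|F_i')+H(X_i|C_i,C_i')\\
&\le H(C_i'|F_i')+(1-\delta_i)\ell ,
\end{align*}
and \eqref{eq:two} gives $\ell\sum_i\delta_i=O(g)$. The vertex $C_i$ equals $C_i'$ or is adjacent to it, so $H(C_i|C_i')\le2\sqrt{\delta_i}+\delta_i\ell$. By Cauchy--Schwarz, $\sum_i\sqrt{\delta_i}=O(\sqrt{ng/\ell})=O(g)$. Hence
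\begin{equation}\label{eq:visible}
H(C|Y,Z)\le\sum_i\big[H(C_i'|F_i')+H(C_i|C_i')\big]=O(g).
\end{equation}

Given $(C,Z)$, the events $Y_i=C_i$ are independent fair coins, independent of $X$. When $Y_i\ne C_i$, the letter $Y_i$ reveals $X_i$. Thus $Y$ reveals a uniformly random subset of the letters of $X$, and the chain rule gives
\[
H(Y|C,Z)\ge n\log2+\tfrac12H(X|C,Z).
\]
We also have
\begin{align*}
H(X|Z)&=H(C|Z)+H(X|C,Z),\\
H(Y|Z)&=H(C|Z)+H(Y|C,Z)-H(C|Y,Z).
\end{align*}
Substituting these into \eqref{eq:excess} yields
\begin{multline*}
(\beta-1)H(C|Z)+(1-\tfrac\beta2)\big[n\ell-H(X|C,Z)\big]\\
\le g+\beta H(C|Y,Z).
\end{multline*}
Both terms on the left are non-negative, so \eqref{eq:visible} finishes the proof.
\end{IEEEproof}

Fix an encoder and an endpoint rule. Put $M:=n^{1/4}$, and write $x_{-i}$ for $x$ without its $i$th letter. Call a pair $(x,z)$ \emph{good} if, with $c=C(x,z)$,
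\begin{align}
p(c|z)&\ge1/M,\label{eq:g1}\\
p(x|c,z)&\le Mq^{-n},\label{eq:g2}\\
p(x_{-i}|c,z)&\ge q^{1-n}/(10n)\quad\text{for all }i.\label{eq:g3}
\end{align}
Run the encoder twice, independently given $X$, to obtain $Z$ and $\tilde Z$. Let $\tilde C:=C(X,\tilde Z)$, and let $\mathcal G$ be the event that both $(X,Z)$ and $(X,\tilde Z)$ are good.

\begin{lemma}\label{lem:random}
If $H(C|Z)$ and $n\ell-H(X|C,Z)$ are both at most $\frac1{100}\log n$, then $\Pr(\mathcal G,\,C\ne\tilde C)\ge1/2$.
\end{lemma}
\begin{IEEEproof}
By Markov's inequality, \eqref{eq:g1} fails with probability at most $0.04$. Let $\xi:=\log(q^np(X|C,Z))$. It has mean at most $\frac1{100}\log n$, and $\E(-\xi)_+\le\E e^{-\xi}\le1$. Markov's inequality for $\xi_+$ shows that \eqref{eq:g2} fails with probability at most $0.05$. Given $C$, the vector $X_{-i}$ has at most $q^{n-1}$ values, so \eqref{eq:g3} fails with probability at most $0.1$. One run is therefore good with probability at least $0.8$, and $\Pr(\mathcal G)\ge0.64$ by Jensen's inequality.

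Let $t(x,c)$ be the probability, given $X=x$, that a run is good and has $C=c$. By \eqref{eq:g2},
\[
t(x,c)\le\min\{1,\rho(x,c)\},\qquad\rho(x,c):=\frac{Mq^{-n}p(c)}{p(x)} .
\]
Let $\E_c$ denote the uniform average over the $q^n$ vectors $x$ with $c_i\in x_i$ for all $i$. Then
\begin{align*}
\Pr(\mathcal G,\,C=\tilde C)&=\sum_{x,c}p(x)\,t(x,c)^2\\
&\le M\sum_cp(c)\,\E_c\,e^{-|\log\rho(x,c)|}.
\end{align*}
Under $\E_c$, the variable $\log p(x)$ is a sum of $n$ independent terms. Each term takes two equally likely values that differ by at least $\log\frac43$, according to the weight of the other endpoint. By the Littlewood--Offord--Erd\H{o}s inequality \cite{erdos}, such a sum falls in any half-open interval of length $\log\frac43$ with probability $O(n^{-1/2})$. Summing over these intervals gives $\E_ce^{-|\log\rho|}=O(n^{-1/2})$. Hence $\Pr(\mathcal G,\,C=\tilde C)=O(n^{-1/4})$.
\end{IEEEproof}

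\begin{lemma}\label{lem:rigid}
If the encoder is Gaussian, then $\Pr(\mathcal G,\,C_i\ne\tilde C_i)\le1/(4n)$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and condition on $X_{-i}=x_{-i}$. The law of $X_i$ is unchanged, and the probabilities of any two edges are within a factor $2$. Let $P_e$ be the Gaussian used when $X_i=e$, and let $f_e$ be its density.

For $v\in e$, let $S_{e,v}$ be the set of $z$ for which this input and $z$ form a good pair with $C_i=v$. Put $\theta:=1/(10n)$. Call $e=\{u,v\}$ \emph{split} if both $P_e(S_{e,u})$ and $P_e(S_{e,v})$ are at least $\theta$. Given $X_i=e$, the event in the lemma has probability $2P_e(S_{e,u})P_e(S_{e,v})$, which is at most $1/(5n)$ unless $e$ is split. We will show that each vertex $u$ lies in at most $e^{n^{19}}$ split edges. The split edges then have total probability at most $2e^{n^{19}}/q<1/(20n)$, which proves the lemma.

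We first cover the split edges at $u$ by a few representatives. Let $\bar P$ be the average of $P_e$ over the $q$ edges at $u$, with density $\bar f$. For $z\in S_{e,u}$, let $c$ be the corresponding value of $C$. Only edges containing $u$ are compatible with $c$. Bayes' rule, \eqref{eq:g2} and \eqref{eq:g3} therefore give
\[
\frac{p(e)f_e(z)}{\sum_{e'\ni u}p(e')f_{e'}(z)}\le p(e|x_{-i},c,z)\le\frac{10nM}q .
\]
So $\phi_e:=\mathbf 1_{S_{e,u}}f_e/\bar f$ takes values in $[0,B]$, where $B:=20nM$. For split $e$ we have $\theta\le\int\phi_e\,d\bar P\le1$.

Choose a maximal family $\mathcal R$ of split edges at $u$ whose distinct members satisfy $\int\phi_r\phi_{r'}\,d\bar P\le\theta^2/2$. With $k:=|\mathcal R|$,
\[
k^2\theta^2\le\int\Big(\sum_{r\in\mathcal R}\phi_r\Big)^2d\bar P\le kB+\frac{k^2\theta^2}2 ,
\]
so $k\le2B/\theta^2$. By maximality, every split edge $e$ at $u$ has a representative $r\in\mathcal R$ with $\int\phi_e\phi_r\,d\bar P\ge\theta^2/2$; a member of $\mathcal R$ represents itself. Since $\phi_e\phi_r\le B\min\{\phi_e,\phi_r\}$,
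\[
\int\min\{dP_e,dP_r\}\ge\frac{\theta^2}{2B}=\frac{n^{-13/4}}{4000}.
\]
Lemma \ref{lem:gauss} now gives $D(P_e\|P_r)=O(n^{65/4})$.

We next count the edges with a given representative. Let $A_v$ be the set of $z$ for which some $c$ with $c_i=v$ has $p(c|z)\ge1/M$. Every $z$ lies in at most $M$ of these sets, so
\begin{equation}\label{eq:list}
\sum_vP_r(A_v)\le M .
\end{equation}
Suppose $e=\{u,v\}$ is split and is represented by $r$. By \eqref{eq:g1} we have $S_{e,v}\subseteq A_v$, so $P_e(A_v)\ge\theta$. Then \eqref{eq:event} gives
\[
\log\frac1{P_r(A_v)}\le\frac{D(P_e\|P_r)+\log2}\theta\le n^{18}.
\]
Different edges at $u$ have different endpoints $v$. By \eqref{eq:list}, $r$ represents at most $Me^{n^{18}}$ edges. Thus $u$ lies in at most $kMe^{n^{18}}\le e^{n^{19}}$ split edges.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every $\beta>1$ there are $c_\beta>0$ and $N_\beta$ with the following property. For every $N\ge N_\beta$ there is a source with $N_x,N_y\le N$ on which every Gaussian encoder satisfies
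\[
I(X;Z)-\beta I(Y;Z)\ge\cL^*+c_\beta\log\log N .
\]
The same constants work for all $\beta\ge3/2$.
\end{theorem}
\begin{IEEEproof}
First let $\beta<2$ and use the source above. Suppose that a Gaussian encoder has $g\le c\log n$, for a sufficiently small $c>0$ depending on $\beta$. The endpoint rule of Lemma \ref{lem:stable} then satisfies the hypothesis of Lemma \ref{lem:random}, so $\Pr(\mathcal G,\,C\ne\tilde C)\ge1/2$. Lemma \ref{lem:rigid} and a union bound show that this probability is at most $1/4$, a contradiction. Hence $\Gamma_G\ge c\log n-1$.

Both alphabets have logarithmic size $O(n\ell^4)=O(n^{81})$. Taking $n=\lfloor(\log N)^{1/82}\rfloor$ proves the claim.

For $\beta>3/2$, use the source built for $3/2$. Let $Y'$ equal the whole vector $Y$ with probability $3/(2\beta)$, and an erasure symbol otherwise. Then $\beta I(Y';Z)=\frac32I(Y;Z)$ for every encoder, so the two Lagrangians coincide.
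\end{IEEEproof}

\section{Evaluation}

We evaluate the remaining terms of Theorem \ref{thm:upper} analytically, on the simplest source: $X$ is uniform on $N$ symbols and $Y=X$. Here $R=\log N$ and $\cL^*=(1-\beta)R$, so the VIB objective exceeds $\cL^*$ by
\begin{equation}\label{eq:clean}
I_{VIB}-R+\beta H(X|Z).
\end{equation}

\begin{proposition}\label{prop:unit}
On this source, $\Gamma_{unit}=a_\beta\sqrt{2\log N}+O_\beta(1)$.
\end{proposition}
\begin{IEEEproof}
Lemma \ref{lem:unit} gives the upper bound. For the converse, let $f$ be the density of $Z$ and $f_0$ that of the prior. Let $\Lambda$ be the log-likelihood ratio of $P_X$ against the prior, evaluated at $Z$. Then
\[
0\le-\log p(X|Z)=R-\Lambda-\log\frac{f_0(Z)}{f(Z)} .
\]
Since $\E(\log(f_0/f))_+\le\E(f_0/f)\le1$, we obtain $H(X|Z)\ge\E(R-\Lambda)_+-1$.

Given $X=x$, we have $\Lambda\sim\cN(s,2s)$ with $s=\|m(x)\|^2/2$. So \eqref{eq:clean} is at least $\inf_{s\ge0}J(s)-\beta$, where
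\[
J(s):=s-R+\beta\,\E(R-s-\sqrt{2s}\,G)_+ .
\]
By \eqref{eq:abeta}, $J(s)\ge a_\beta\sqrt{2s}$. By Jensen's inequality, $J(s)\ge(\beta-1)(R-s)$. If $R-s\ge a_\beta\sqrt{2R}/(\beta-1)$, the second bound suffices. Otherwise $\sqrt s\ge\sqrt R-O_\beta(1)$, and the first bound suffices.
\end{IEEEproof}

\begin{proposition}\label{prop:beta}
On this source with $N=2$, we have $\Gamma_{VIB}=(\frac12+o(1))\log\log\beta$ as $\beta\to\infty$.
\end{proposition}
\begin{IEEEproof}
Theorem \ref{thm:upper} gives the upper bound. For the converse, let $D_0\le D_1$ be the divergences of the two Gaussians from the prior. Put $s:=\frac12(D_0+D_1)+\beta H(X|Z)$, so that \eqref{eq:clean} equals $s-\log2$.

A coordinate $\cN(m,e^{2a})$ contributes $\frac12(m^2+e^{2a}-1-2a)$ to its divergence. As $D_0\le s$, every variance of the first Gaussian is at least $e^{-2s-1}$. The squared distance between the means is at most $8s$. Moreover, $\log\cosh a$ is of order $\min\{a^2,|a|\}$, which is $O(e^{2a}-1-2a)$. So the second terms in \eqref{eq:bhat} sum to $O(s)$, and the Bhattacharyya distance between the two Gaussians is $b=O(se^{2s})$.

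By Le Cam's inequality, the Bayes error for $X$ is at least $e^{-2b}/4$, and hence so is $H(X|Z)$. Therefore $\log\beta\le\log(4s)+O(se^{2s})$, which proves the claim.
\end{IEEEproof}

Combining \eqref{eq:order} with the two theorems and the two propositions gives the worst-case behavior.

\begin{corollary}
Fix $\beta>1$ and take suprema over finite sources with $N_x\le N$. As $N\to\infty$, each of $\sup\Gamma_G$, $\sup\Gamma_{NIB}$ and $\sup\Gamma_{VIB}$ is $\Theta_\beta(\log\log N)$, while
\[
\sup\Gamma_{unit}=(a_\beta+o(1))\sqrt{2\log N}.
\]
Moreover, for all $\beta\ge3$ and all sufficiently large $N$,
\[
\sup\Gamma_{VIB}=\Theta(\log\log N+\log\log\beta),
\]
with absolute constants.
\end{corollary}

\section{Conclusion}

For finite sources and fixed $\beta>1$, the optimal VIB and NIB values are within $O(\log\log N)$ of the IB optimum, and in the worst case no method based on Gaussian encoders improves this order. With the standard normal prior, learning the encoder variance reduces the worst-case gap from order $\sqrt{\log N}$ to order $\log\log N$.

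These results compare optimal values. They do not account for limited network capacity or for errors in training. We have not determined the leading constant of the $\log\log N$ term. Also, the letters of our hard source grow with $n$, and we leave open whether a fixed memoryless source can force a loss of order $\log n$ at block length $n$.

\appendices

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}
\begin{IEEEproof}
Partition $[-\frac12,\frac12]$ into intervals $J_t$ of lengths $p(t)$, with centers $m_t$. Given $T=t$, let $Z\sim\cN(m_t,\sigma_t^2)$, where $\sigma_t=p(t)/K$. Its divergence from the prior is
\[
\log(1/\sigma_t)+\tfrac12(m_t^2+\sigma_t^2-1)\le\log(K/p(t)),
\]
which gives the bound on $I_{VIB}$.

The joint density of $(T,Z)$ is $f_t(z)=K\varphi(K(z-m_t)/p(t))$. Put $f:=\sum_tf_t$ and $s(z):=\sum_{t:\,z\notin J_t}\sqrt{f_t(z)}$. By \eqref{eq:sqrt} and Cauchy--Schwarz,
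\[
H(T|Z)\le2\int\sqrt f\,s\,dz\le2\|s\|_2 .
\]

For an integer $a\ge1$, let $aJ_t$ be $J_t$ dilated by the factor $a$ about its center, and let $\nu_a:=\sum_t\mathbf 1_{aJ_t}$. If $p(t')\le p(t)$ and $aJ_{t'}$ meets $aJ_t$, then $J_{t'}\subseteq3aJ_t$. These intervals $J_{t'}$ are disjoint, so their lengths sum to at most $3ap(t)$. Hence
\[
\|\nu_a\|_2^2\le2\sum_t\ \sum_{t':\,p(t')\le p(t)}|aJ_t\cap aJ_{t'}|\le6a^2 .
\]
On $(a+1)J_t\setminus aJ_t$ we have $\sqrt{f_t}\le\sqrt K\,e^{-K^2a^2/16}$. The triangle inequality gives
\[
\|s\|_2\le\sqrt{6K}\sum_{a\ge1}(a+1)e^{-K^2a^2/16}=O(e^{-K^2/20}).
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:letter}}\label{app:letter}
\begin{IEEEproof}
Let $V_1:=\{v:\Pr(Y_0=v)\ge e^{-h}\}$, so that $|V_1|\le e^h$. A graph of girth greater than $2h$ and minimum degree at least $4$ has more than $3^h$ vertices. Every non-empty subgraph on $V_1$ therefore has a vertex of degree at most $3$. Remove such vertices one at a time, and declare each the \emph{leaf} of the edges removed with it. Every vertex is then the leaf of at most three edges inside $V_1$. Choose the leaves of all other edges arbitrarily. Let $L$ be the leaf of $E$, and let $C$ be its other endpoint.

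The indicator $S$ of $Y_0=C$ is a fair coin independent of $E$. Hence
\[
H(Y_0)=\tfrac12H(C)+\tfrac12H(L)+\log2-H(S|Y_0).
\]
Using $H(L)=H(E)-H(C|L)$ and $H(E)=H(C)+\ell-\Delta$, we obtain
\begin{multline}\label{eq:identity}
\beta H(Y_0)-H(E)-\gamma=(\beta-1)H(C)+(1-\tfrac\beta2)\Delta\\
-\tfrac\beta2H(C|L)-\beta H(S|Y_0).
\end{multline}
Put $A:=1+H(C)+\Delta$. The first two terms on the right sum to at least $2\kappa(A-1)$. As $\ell$ is large, it suffices to show that $H(C|L)$ and $H(S|Y_0)$ are $O(A/\sqrt\ell)$.

Let $V_2:=\{v:\Pr(C=v)\ge q^{-1/2}\}$, so that $|V_2|\le\sqrt q$. For a vertex $c$, let $B_c$ consist of the neighbors of $c$ that lie in $V_2$ or are adjacent to a vertex of $V_2\setminus\{c\}$. There are no $4$-cycles, so $|B_c|\le2\sqrt q$. We consider three exceptional events.
\begin{itemize}
\item The event $E\not\subseteq V_1$ has probability at most $2\Pr(Y_0\notin V_1)\le2H(Y_0)/h$. Since $H(Y_0)\le A+\ell$, this is $O(A/\ell^2)$.
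\item The event $C\notin V_2$ has probability at most $2H(C)/\ell$.
\item The event $L\in B_C$ has probability $O(A/\ell)$. Indeed, $\Delta$ is the conditional divergence of $L$, given $C$, from a uniform neighbor of $C$, so \eqref{eq:event} applies.
\end{itemize}
Their union has probability $\delta=O(A/\ell)$.

Outside this union, $C$ is the unique neighbor of $L$ in $V_2$, and $S$ is the indicator of $Y_0\in V_2$. Inside it, $L$ leaves at most three possibilities for $C$ if $E\subseteq V_1$, and at most $q$ otherwise. Therefore
\begin{align*}
H(S|Y_0)&\le h_2(\delta)+\delta\log2,\\
H(C|L)&\le h_2(\delta)+\delta\log6+\ell\Pr(E\not\subseteq V_1).
\end{align*}
Both are $O(A/\sqrt\ell)$, because $h_2(\delta)\le2\sqrt\delta$ and $A\ge1$.
\end{IEEEproof}

\end{document}
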